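# An Overlapping Decomposition Algorithm for Solving a Class of Concave Production-Transportation Problems for All Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** One head factory and $m$ regional branch factories with concave production costs supply $n$ warehouses with integral demands. Kuno and Utsunomiya solved this problem for one integral head-factory capacity $b$ in $O(mnb)$ operations. We give a randomized algorithm which, with high probability, solves it for all capacities $0,\dots,b$ in $\tilde O(n+(m+b)H)$ expected operations. Here $H$ is at most the smallest of $n$, $b$ and the largest regional demand $A$. The main tool computes all entries of the $(\min,+)$ convolution of $m$ real sequences of length at most $A+1$ in $O(mA^2\log^2 m)$ expected operations, or in $\tilde O(mA^{1.9995})$ with fast convolution. This improves the known bound $\tilde O(mA^2\sqrt{\min\{m,A\}})$.

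**Key words:** Concave minimization, production-transportation problem, resource allocation problem, multiple-choice knapsack problem, $(\min,+)$ convolution, randomized algorithm.

## 1. Introduction

We study the following planning problem.

A firm serves $n$ warehouses, which are divided into $m$ regions. Each region has a branch factory that delivers only within the region and has a concave production cost. A head factory may deliver anywhere. Transportation costs are linear, and all demands must be met at least total cost. There are two versions:

(P1): The head factory produces free of charge, up to a capacity $b$.

(P2): The head factory has unlimited capacity and a concave production cost.

Demands and capacities are integers. We write $d$ for the total demand and $A$ for the largest demand of a region. The notation $\tilde O$ hides polylogarithmic factors.

Tuy *et al.* [13, 14] gave strongly polynomial algorithms for related problems with a fixed number of factories. For arbitrary $m$, Kuno and Utsunomiya [10, Theorem 3.4] solved (P1) with $O(mnb)$ arithmetic operations and $O(nb)$ evaluations of each production cost. They solved (P2) with $O(mnd)$ operations. Standard matrix searching lowers the first bound to $\tilde O(nb)$; see Section 2.2.

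Once the regional costs are tabulated, (P1) is a multiple-choice knapsack problem with $m$ classes and weights at most $A$. For one capacity, Pawlewicz [12] obtained the bound $O(d+A^4)$ and Vaughn [15] obtained $\tilde O(d+A^2\min\{m,A\})$. For all capacities, the best bound near-linear in $m$ that we know is Zhou's randomized $\tilde O(d+mA^2\sqrt{\min\{m,A\}})$ [16]. For the ordinary 0-1 knapsack problem, about one operation per unit of capacity and per unit of the largest weight suffices [3, 4]. Those algorithms concern items that can be chosen independently of each other.

We obtain a bound of this last kind for arbitrary regional cost tables. Our main results are as follows.

- All integral capacities can be handled exactly in $O(dA\log^2m)$ expected operations (Theorem 3.4). With the fast $(\min,+)$ product of [2], this becomes $\tilde O(dA^{0.9995})$ (Theorem 4.2). Since $d\le mA$, both bounds improve on [16] by a polynomial factor.
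- The capacities $0,\dots,b$ can be handled, with high probability, in $\tilde O(n+(m+b)H)$ expected operations and at most $b+1$ evaluations of each production cost (Theorem 3.6). The parameter $H\le\min\{n,A,b\}$ is defined in (3.4). It is at most $\theta$ whenever at most $\theta$ warehouses lie in regions of demand above $\theta$.

For example, take $t$ regions with $t$ unit-demand warehouses each, $t$ regions with one warehouse of demand about $t^2$ each, and $b=t^2$. Ignoring logarithms, the bounds of [10] and [15] are $t^5$, and matrix searching gives $t^4$. Combining matrix searching with [16] gives $t^{3.5}$. Our bound is $t^3$.

The gain is not uniform. If $H$ is of order $n$, our bound is that of matrix searching. If all regions are small and only one capacity is wanted, the bound of [15] can be better.

The new step is to split the regions into two random sets which *overlap* slightly, and to combine optimal solutions of the two sets only if they agree on the overlap. Random splitting into disjoint sets is familiar from [6, 7, 15]. That a random sample of coordinates separates distant vectors is familiar from packing arguments such as [9].

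Section 2 recalls the master problem of [10]. Section 3 gives the overlapping recursion and the algorithm for (P1). Section 4 shows that (P2) needs only $O(n\log n)$ operations, relates (P1) to convolution in both directions, and treats several head factories.

## 2. Decomposition of (P1) into Regional Problems

Let $V_1,\dots,V_m$, $m\ge2$, be nonempty sets partitioning $\{1,\dots,n\}$. With capacity $\beta$, the problem is

$$
(\mathrm{P1})\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^m\Big[\sum_{j\in V_i}(c_{0j}x_{0j}+c_{ij}x_{ij})+f_i\Big(\sum_{j\in V_i}x_{ij}\Big)\Big]\\
\text{subject to}&\displaystyle\sum_{j=1}^n x_{0j}\le\beta,\\
&x_{0j}+x_{ij}=d_j,\quad x_{0j},x_{ij}\ge0,\quad j\in V_i,\ i=1,\dots,m.
\end{array}\right.
$$

The demands $d_j$ are positive integers, the unit costs are nonnegative reals, and each $f_i$ is nondecreasing and concave. Put $a_i=\sum_{j\in V_i}d_j$, so that $d=\sum_i a_i$ and $A=\max_i a_i$. Let $\Phi(\beta)$ be the optimal value.

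An arithmetic operation, a comparison, a memory access and the drawing of a random integer each count as one operation. Evaluations of the $f_i$ are counted separately.

### 2.1. The master problem

The following reduction is due to [10]. Suppose that the head factory sends $y\in[0,a_i]$ units to region $i$. It is optimal to use them on the warehouses in increasing order of $c_{0j}-c_{ij}$. The resulting transportation cost $g_i(y)$ is affine between consecutive partial sums of the demands in that order. Hence

$$h_i(y)=g_i(y)+f_i(a_i-y)$$

is concave on each of $|V_i|$ intervals with integral endpoints. We call these intervals the *pieces* of $h_i$. Problem (P1) is equivalent to the master problem

$$
(\mathrm{MP1})\qquad \Phi(\beta)=\min\Big\{\sum_i h_i(y_i)\ \Big|\ \sum_i y_i\le\beta,\ 0\le y_i\le a_i\Big\}.
$$

After sorting, consecutive values $h_i(0),h_i(1),\dots$ cost $O(1)$ operations and one evaluation of $f_i$ each. Their $(\min,+)$ convolution is

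$$
F(u)=\min\Big\{\sum_i h_i(y_i)\ \Big|\ \sum_i y_i=u,\ y_i\in\{0,\dots,a_i\}\Big\},\qquad u=0,\dots,d.\tag{2.1}
$$

**LEMMA 2.1** (cf. [10]). *For every integer $\beta\ge0$, we have $\Phi(\beta)=\min\{F(u)\mid u\le\beta\}$.*

*Proof.* Restrict each $y_i$ in (MP1) to one piece. The objective is concave on the resulting polytope, so it is minimized at a vertex. At a vertex, at most one coordinate is not an endpoint of its piece. If there is such a coordinate, then $\sum_i y_i=\beta$. Thus every vertex is integral. □

### 2.2. Adding one region

A region with few warehouses can be added to a table quickly, however large its demand is. Results of this kind are known (see, e.g., [1, 8]), and we include a proof for completeness.

**LEMMA 2.2.** *Let $b\ge1$, let $T$ be a real table on $\{0,\dots,\tau\}$ with $\tau\le b$, and let $h_i$ be tabulated up to $\min\{a_i,b\}$. The values $\min_s\{T(s)+h_i(u-s)\}$ for $u\le b$, with minimizers, can be computed in $O(|V_i|\,b\log(2b))$ operations.*

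*Proof.* Treat each piece $I$ separately. The admissible integer pairs $(u,s)$ are given by $0\le u\le b$, $0\le s\le\tau$ and $u-s\in I$. Partition them into maximal dyadic squares. The parent of a maximal square is cut by one of six boundary lines, each horizontal, vertical or of slope one. So there are $O(b/2^\ell)$ maximal squares of side $2^\ell$.

Within a square, concavity gives

$$h_i(u-s)+h_i(u'-s')\ge h_i(u-s')+h_i(u'-s)\qquad(u<u',\ s<s').$$

With its columns reversed, the matrix $T(s)+h_i(u-s)$ is therefore a Monge matrix. The row minima of a square Monge matrix can be found in time linear in its side [1]. Summing over all squares and pieces proves the bound. □

## 3. Solution Method for the Master Problem

In computing (2.1) we allow arbitrary real tables $h_i$ on $\{0,\dots,a_i\}$, with $a_i\ge1$.

For $S\subseteq\{1,\dots,m\}$, put $a(S)=\sum_{i\in S}a_i$. An *allocation* on $S$ is a vector $\mathbf y=(y_i)_{i\in S}$ with $y_i\in\{0,\dots,a_i\}$. On a subset $Q\subseteq S$, its *load* is $\mathbf y(Q)=\sum_{i\in Q}y_i$ and its *cost* is $\sum_{i\in Q}h_i(y_i)$. Consider the partial problems

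$$
(\mathrm{DP}(S,u))\qquad\text{minimize }\sum_{i\in S}h_i(y_i)\quad\text{over allocations on $S$ with }\mathbf y(S)=u.
$$

We call $S$ *regular* if this problem has exactly one optimal solution for each $u=0,\dots,a(S)$, and we then denote that solution by $\mathbf y^{S,u}$. Sets with at most one element are regular.

To break ties, we will replace real costs by pairs, which are added componentwise and compared lexicographically. The next two lemmas hold for such costs as well.

Let $S=S_1\cup S_2$ and $S_0=S_1\cap S_2$. If $S_j$ is regular, define the lists

$$L_j(t)=\{u\mid \mathbf y^{S_j,u}(S_0)=t\},\qquad t=0,\dots,a(S_0).$$

**LEMMA 3.1.**

(i) *If $S_j$ is regular and $u\in L_j(t)$, then the restriction of $\mathbf y^{S_j,u}$ to $S_0$ is the only optimal solution of $(\mathrm{DP}(S_0,t))$.*

(ii) *Let $S_1$ and $S_2$ be regular. For $(u_1,u_2)\in L_1(t)\times L_2(t)$, the allocations $\mathbf y^{S_1,u_1}$ and $\mathbf y^{S_2,u_2}$ combine to an allocation on $S$ of load $u_1+u_2-t$. Distinct pairs give distinct allocations. Every optimal solution of every $(\mathrm{DP}(S,u))$ arises in this way.*

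*Proof.* The part of an allocation on a subset $Q$ can be replaced by any allocation on $Q$ of the same load. Hence a restriction of an optimal solution is optimal for its own load, and a restriction of a unique optimal solution is uniquely optimal. This proves (i).

By (i), the two allocations in (ii) coincide on $S_0$, so they combine. The result determines $u_1$ and $u_2$ as its loads on $S_1$ and $S_2$. Finally, let $\mathbf y$ be optimal on $S$. By regularity, its restriction to $S_j$ is $\mathbf y^{S_j,u_j}$ with $u_j=\mathbf y(S_j)$. Both $u_j$ lie in the lists with index $t=\mathbf y(S_0)$. □

Put

$$\lambda=\lceil\log_2m\rceil,\qquad p=\frac1{8\lambda}.$$

To *split* $S$, we treat its regions independently. Each goes into both $S_1$ and $S_2$ with probability $p$, into $S_1$ only with probability $(1-p)/2$, and into $S_2$ only with probability $(1-p)/2$. This small overlap already leaves few pairs to examine.

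**LEMMA 3.2.** *Fix the costs and $S$, and split $S$. Let $X=\sum_t|L_1(t)||L_2(t)|$ if $S_1$ and $S_2$ are regular, and let $X=0$ otherwise. Then*

$$\mathbb E X\le(a(S)+1)(1+2A/p).$$

*Proof.* Condition on $S_1$, and suppose it is regular. This fixes all the allocations $\mathbf y^{S_1,u}$. Under this conditioning, the members of $S_1$ belong to $S_0$ independently, each with probability $2p/(1+p)\ge p$.

Allocations with loads $u$ and $u'$ differ in at least $|u-u'|/A$ regions. By Lemma 3.1(i), $u$ and $u'$ can share a list only if $S_0$ contains none of the regions where $\mathbf y^{S_1,u}$ and $\mathbf y^{S_1,u'}$ differ. Thus

$$
\Pr[\,u,u'\text{ lie in the same list }L_1(t)\mid S_1]\le e^{-p|u-u'|/A}.\tag{3.1}
$$

Sum over $u$ and $u'$, using $\sum_{s\ge1}e^{-ps/A}\le A/p$. This gives

$$\mathbb E\Big[\sum_t|L_1(t)|^2\ \Big|\ S_1\Big]\le(a(S)+1)(1+2A/p).$$

The same holds for $S_2$. The lemma follows from $2|L_1(t)||L_2(t)|\le|L_1(t)|^2+|L_2(t)|^2$. □

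### 3.1. Recursion on overlapping sets

Start from $\{1,\dots,m\}$ and recursively split every set with at least two elements. This produces a random binary tree. Let $Z_\ell$ be the sum of $a(S)$ over its internal nodes at depth $\ell$.

**LEMMA 3.3.** *We have*

$$\sum_{\ell\ge0}\mathbb E Z_\ell\le7d\lambda,\qquad \sum_{\ell\ge0}(\ell+1)\,\mathbb E Z_\ell=O(d\lambda^2).\tag{3.2}$$

*In particular, the tree is finite with probability one.*

*Proof.* Imagine that all sets are split forever. Each of the $2^\ell$ sets at depth $\ell$ then contains each region independently with probability $\gamma^\ell$, where $\gamma=(1+p)/2$. Region $i$ contributes $a_i$ to $Z_\ell$ for each such set that contains $i$ and another region. Hence

$$\mathbb E Z_\ell\le d\min\{(2\gamma)^\ell,\ m(2\gamma^2)^\ell\}.$$

For $\ell\le2\lambda$, the first term is $(1+p)^\ell\le e^{1/4}$. Since $2\gamma^2\le81/128<2^{-1/2}$, the second term is at most $2^{-(\ell-2\lambda)/2}$, and we use it for $\ell>2\lambda$. Summation gives (3.2). □

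For each internal node $S$ and load $u$, we store the cost of $\mathbf y^{S,u}$ and the pair $(u_1,u_2)$ that produced it. We do not write out the allocations. For $Q\subseteq S$, their loads on $Q$ satisfy

$$
\mathbf y^{S,u}(Q)=\mathbf y^{S_1,u_1}(Q\cap S_1)+\mathbf y^{S_2,u_2}(Q\setminus S_1),\tag{3.3}
$$

and their costs on $Q$ satisfy the same recursion. So one pass over the tables in the subtree of $S$ gives the loads and costs on $Q$ for all $u$.

**ALGORITHM 1.**

*Step 1.* For every $i$ and $y\in\{0,\dots,a_i\}$, draw $r_{iy}$ independently and uniformly from $\{1,\dots,R\}$, where $R=64d^2\lambda$. Use the pair $(h_i(y),r_{iy})$ as the cost. Independently, draw the tree.

*Step 2.* The tables at the leaves are given. For each internal node $S$, children before parents, do the following:

1° For $j=1,2$ and all $u$, compute the load and cost of $\mathbf y^{S_j,u}$ on $S_0$ by (3.3). Form the lists $L_j(t)$.

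2° For all $t$ and all $(u_1,u_2)\in L_1(t)\times L_2(t)$, form the candidate of load $u_1+u_2-t$. Its cost is the sum of the two stored costs minus their common cost on $S_0$.

3° For each load, store the cheapest candidate. If two candidates tie for cheapest, discard everything and return to Step 1.

*Step 3.* Output the first components of the costs stored at the root. □

**THEOREM 3.4.** *For arbitrary real tables $h_i$, Algorithm 1 computes $F(0),\dots,F(d)$ without error in $O(dA\log^2m)$ expected operations. Hence the optimal values of (P1) for all integral capacities can be found within this bound, with $a_i+1$ evaluations of each $f_i$. An optimal solution for any one capacity can be recovered within the same bound.*

*Proof.* Call the work from one execution of Step 1 to the next restart, or to the output, a *round*. Suppose both children of $S$ are regular and have correct tables. By Lemma 3.1, the candidates are distinct allocations and include all optimal ones. So a restart occurs at $S$ exactly when $S$ is not regular, and otherwise the table of $S$ is correct. By induction the output is correct, because a lexicographic optimum also minimizes the first component.

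The isolation lemma [11] states the following. If $N$ elements receive independent uniform weights from $\{1,\dots,R\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1-N/R$.

We apply it to the at most $2d$ elements $(i,y)$. For given $S$ and $u$, the family consists of the sets $\{(i,y_i)\mid i\in S\}$ for which $\mathbf y$ solves $(\mathrm{DP}(S,u))$ with the original costs. The tree is independent of the $r_{iy}$. By (3.2), the expected number of pairs $(S,u)$ with $S$ internal is at most $14d\lambda$. A round therefore ends in a restart with probability at most $28d^2\lambda/R<1/2$.

We now count the operations in one round.

- Step 1 takes $O(\sum_\ell Z_\ell)$ operations.
- In 1°, charge the work at each leaf to its parent. An internal node at depth $\ell$ is then charged for at most $\ell+1$ passes. The total is $O(\sum_\ell(\ell+1)Z_\ell)$.
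- Steps 2° and 3° are reached at $S$ only if both children are regular. Conditional on the $r_{iy}$ and on $S$, they take $O(a(S)A/p)$ expected operations by Lemma 3.2.

By (3.2), a round takes $O(dA\lambda^2)$ expected operations. Rounds use independent random choices, and round $s$ is reached with probability at most $2^{1-s}$. So the total has the same order.

For (P1), sorting and tabulating take $O(d\log(2A))$ operations, and Lemma 2.1 gives $\Phi$. An allocation is recovered by following the stored pairs down the tree. The shipments then follow from Section 2.1. □

### 3.2. Capacities below the total demand

Theorem 3.4 is wasteful if $b$ is much smaller than $d$, or if $A$ is large because of a few regions. We now deal with both cases. Let $b\ge1$, put $\bar a_i=\min\{a_i,b\}$, and define

$$
H=\min\Big\{\theta\in\{1,2,\dots\}\ \Big|\ \sum_{i:\,\bar a_i>\theta}|V_i|\le\theta\Big\}.\tag{3.4}
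$$

Then $H\le\min\{n,A,b\}$. Call region $i$ *small* if $\bar a_i\le H$, and *large* otherwise.

We first show how to compress many small regions into one short table. The argument is a variant of the random splitting in [6, 7].

**LEMMA 3.5.** *Let $B\ge2$ be an integer. Let $J$ be a set of regions whose tables have $N$ entries in total, all with loads at most $B$. In $\tilde O(N+B^2)$ operations, a randomized procedure produces implicitly represented allocations on $J$, with their costs, such that the following holds. For each fixed feasible $u\le B$, with probability at least $1/2$, one of them solves $(\mathrm{DP}(J,u))$.*

*Proof.* Subtract constants so that $h_i(0)=0$. Let $D=\lceil2\log_2B\rceil+2$. Place the regions independently and uniformly at the leaves of a complete binary tree of depth $D$.

Each node keeps a list sorted by load, with at most one allocation per load. A leaf keeps the zero allocation and, for each available positive load, the cheapest allocation that uses just one of its regions. An internal node at depth $\ell$ combines entries of its two children with loads $s$ and $t$ whenever

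$$s+t\le B,\qquad st\le DB^2/2^\ell.\tag{3.5}$$

It keeps the cheapest result for each load, with pointers to its two parts.

Because the lists are sorted, the pairs satisfying (3.5) can be enumerated in time proportional to their number. At one node, the number with $s,t\ge1$ is at most $\sum_{s=1}^B DB^2/(2^\ell s)$. Over the whole tree this is $O(D^2B^2\log B)$. A pair with $s=0$ or $t=0$ only copies an entry upward, and each entry is copied at most $D$ times. The tree has $O(B^2)$ nodes. Including sorting, the work is $\tilde O(N+B^2)$.

Now fix an optimal allocation $\mathbf y$ of load $u\le B$. It has at most $B$ positive components. Two of them share a leaf with probability at most $B^2/2^{D+1}\le1/8$.

For each node at depth $\ell$, multiply the loads of $\mathbf y$ on its two children, and let $Y_\ell$ be the sum of these products. The paths of two regions part at depth $\ell$ with probability $2^{-\ell-1}$. Therefore

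$$\mathbb E Y_\ell=2^{-\ell-1}\sum_{i<i'}y_iy_{i'}\le B^2/2^{\ell+2}.$$

By Markov's inequality, $Y_\ell>DB^2/2^\ell$ has probability at most $1/(4D)$.

So with probability at least $5/8$, no leaf holds two positive components and the loads of $\mathbf y$ satisfy (3.5) at every internal node. In that event, by induction, each node keeps an allocation with the same load as the restriction of $\mathbf y$ and no greater cost. □

**ALGORITHM 2.**

*Step 1.* Compute $H$, and tabulate each $h_i$ on $\{0,\dots,\bar a_i\}$. Put $\kappa=\lceil6\log_2(n+b)\rceil$, $B=\kappa H$ and $g=\lceil b/H\rceil$.

*Step 2.* Assign the small regions independently and uniformly to $g$ groups. For each nonempty group $J$, do the following:

1° Run the procedure of Lemma 3.5 independently $\kappa$ times.

2° For each load up to $\min\{B,\sum_{i\in J}\bar a_i\}$, keep the cheapest allocation found. If none was found for some such load, stop with failure.

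*Step 3.* Regard each nonempty group as one region and apply Algorithm 1 to the group tables. With fewer than two such groups there is nothing to combine. Discard all loads above $b$.

*Step 4.* Add the large regions one at a time by Lemma 2.2. Output the prefix minima of the final table. □

**THEOREM 3.6.** *For integral demands and an integer $b\ge1$, Algorithm 2 computes $\Phi(0),\dots,\Phi(b)$ with probability at least $1-(n+b)^{-3}$. It uses*

$$\tilde O\big(n+(m+b)H\big)$$

*expected operations and $\min\{a_i,b\}+1$ evaluations of each $f_i$. The hidden factor is a fixed power of $\log(n+b)$. On success, an optimal solution for any one of these capacities can be recovered within the same bound.*

*Proof.* Write $\nu=n+b$. For each feasible load $u\le b$, fix an optimal allocation of that load on the small regions.

The load of this allocation on a given group, divided by $H$, is a sum of independent variables in $[0,1]$ with total mean at most $b/(gH)\le1$. By the Chernoff bound, it exceeds $\kappa$ with probability at most $(e/\kappa)^\kappa\le2^{-\kappa}\le\nu^{-6}$. There are at most $g(b+1)\le\nu^2$ choices of group and load. So, except with probability $\nu^{-4}$, all the fixed allocations put load at most $B$ on every group.

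By Lemma 3.5, an entry of a group table is missing or wrong with probability at most $2^{-\kappa}$. These tables have at most $m(b+1)\le\nu^2$ entries in total. So they are all correct except with probability $\nu^{-4}$.

Suppose neither exception occurs. Every value computed in Step 3 is the cost of an allocation on the small regions, and it is at most the cost of the fixed optimal allocation of that load. Thus Step 3 is exact for all loads up to $b$. Lemmas 2.2 and 2.1 show that the output is correct. The failure probability is at most $2\nu^{-4}\le\nu^{-3}$.

The large regions contain at most $H$ warehouses in total. Hence Step 1 takes $O(n\log n+mH+Hb)$ operations, and Step 4 takes $O(Hb\log(2b))$. Since $H\le b$, we have $g\le2b/H$ and $gB^2=\tilde O(bH)$. Step 2 therefore takes $\tilde O(mH+bH)$ operations. Step 3 has at most $g$ tables with loads at most $B$, so it takes $\tilde O(gB^2)$ expected operations by Theorem 3.4.

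The $f_i$ are evaluated only in Step 1. Solutions are recovered from the stored minimizers. □

**REMARK.** The bound of Theorem 3.6 never exceeds $\tilde O(nb)$, because $m\le n$ and $H\le\min\{n,b\}$. Concavity is used only for integrality and for the large regions. If shipments are required to be integral, the small regions may have arbitrary production costs.

### 3.3. Numerical example

We illustrate one execution of Step 2 of Algorithm 1. Take three regions, each with one warehouse of demand 2, and zero transportation costs. Let the production costs at outputs $0,1,2$ be $(0,8,9)$, $(0,5,7)$ and $(0,3,6)$. Then

$$h_1=(9,8,0),\qquad h_2=(7,5,0),\qquad h_3=(6,3,0).$$

Suppose the root is split into $S_1=\{1,2\}$ and $S_2=\{2,3\}$. Both sets are regular, with these optimal allocations:

| $u$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $(y_1,y_2)$ on $S_1$ | (0,0) | (0,1) | (2,0) | (2,1) | (2,2) |
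| $(y_2,y_3)$ on $S_2$ | (0,0) | (0,1) | (2,0) | (2,1) | (2,2) |

Grouping by the load on $S_0=\{2\}$ gives

$$L_1(0)=\{0,2\},\quad L_1(1)=\{1,3\},\quad L_1(2)=\{4\},$$

$$L_2(0)=\{0,1\},\quad L_2(1)=\emptyset,\quad L_2(2)=\{2,3,4\}.$$

Only $4+0+3=7$ pairs are examined. They give the allocations

$$(0,0,0),\ (0,0,1),\ (2,0,0),\ (2,0,1),\ (2,2,0),\ (2,2,1),\ (2,2,2).$$

Their costs $22,19,13,10,6,3,0$ are $\Phi(0),\dots,\Phi(6)$.

## 4. Problem (P2) and Other Problems

The master problem of (P2) is

$$
(\mathrm{MP2})\qquad\text{minimize }\sum_i h_i(y_i)+f_0\Big(\sum_i y_i\Big)\quad\text{subject to }0\le y_i\le a_i,
$$

where $f_0$ is the production cost of the head factory. If shipments are integral, Theorem 3.4 solves it for an arbitrary $f_0$, by minimizing $F(u)+f_0(u)$. For concave $f_0$, a standard convex-envelope argument removes the dependence on $d$ altogether.

**THEOREM 4.1.** *If $f_0$ is concave and the head factory is uncapacitated, (P2) can be solved deterministically with $O(n\log n)$ operations. This takes $|V_i|+1$ evaluations of each $f_i$, $i\ge1$, and at most $n+1$ evaluations of $f_0$.*

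*Proof.* Let $\hat h_i$ be the lower convex hull of the points $(y,h_i(y))$, where $y$ ranges over the endpoints of the pieces. Since $h_i$ is concave on each piece, $\hat h_i\le h_i$. Equality holds at the vertices of the hull.

Sort the at most $n$ edges of all the hulls by increasing slope. Starting at $\mathbf y^0=\mathbf 0$, traverse them in this order. This gives allocations $\mathbf y^0,\mathbf y^1,\dots$, whose loads $z_0<z_1<\cdots$ run from $0$ to $d$. By the greedy rule for the continuous knapsack problem, the function

$$\hat F(z)=\min\Big\{\sum_i\hat h_i(y_i)\ \Big|\ \sum_i y_i=z,\ 0\le y_i\le a_i\Big\}$$

is affine on each $[z_s,z_{s+1}]$, and $\hat F(z_s)=\sum_i h_i(y_i^s)$.

A feasible point of load $z$ has objective value at least $\hat F(z)+f_0(z)$. This lower bound is concave on each $[z_s,z_{s+1}]$, so it is smallest at some $z_s$. There it is attained by $\mathbf y^s$. Thus the best $\mathbf y^s$ is optimal. Consecutive allocations differ in one component, so sorting dominates the work. □

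### 4.1. Convolution problems associated with (P1)

Call $\rho\in[1,2]$ *admissible* if the $(\min,+)$ convolution of two real sequences of length $N$ can be computed without error in $O(N^\rho)$ expected operations, using only additions, subtractions and comparisons on reals.

Alman and Vassilevska Williams [2, Theorem 2] compute the $(\min,+)$ product of two real $s\times s$ matrices in this model in $O(s^{2.998})$ expected time. A convolution of length $N$ reduces to $O(\sqrt N)$ such products with $s=\lceil\sqrt N\rceil$, plus $O(N^{3/2})$ operations [5]. Hence $\rho=1.999$ is admissible.

**THEOREM 4.2.** *If $\rho$ is admissible, Theorem 3.4 holds with the bound $O(dA^{\rho/2}\log^2m\,\log d)$, for a modified algorithm. In particular, $\tilde O(dA^{0.9995})$ expected operations suffice.*

*Proof.* We change only Step 2.2°. Cut each list $L_j(t)$ into *blocks*, namely its nonempty intersections with the intervals $[qA,(q+1)A)$, $q=0,1,\dots$. Consider a block of $L_1(t)$ and a block of $L_2(t)$, of sizes $\alpha_1$ and $\alpha_2$. The cost on $S_0$ depends only on $t$. So finding the cheapest candidate of each load from these two blocks is a convolution of two sequences of length $A$, with some entries missing.

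If $\alpha_1\alpha_2\le A^\rho$, enumerate all pairs. Otherwise, call the convolution algorithm on lexicographically ordered 4-tuples. The first component is 1 for a missing entry and 0 for a present one. The next two components are the cost. The last component is the position of the entry in the first sequence, and is 0 in the second sequence. Make a second call with the positions negated.

The two calls identify the first and the last cheapest pair for each load. We pass these to Step 2.3°, once only if they coincide. That step then finds the same minima and detects the same ties as before.

The convolution algorithm can be run on tuples for the following reason. For any $T$, it has finitely many executions of at most $T$ steps. For all sufficiently small $\varepsilon>0$, these agree with its executions on the reals obtained by mapping $(z_0,\dots,z_3)$ to $\sum_s z_s\varepsilon^s$. So both its correctness and its expected time bound carry over.

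The expected work for the two blocks is of order

$$\min\{\alpha_1\alpha_2,A^\rho\}\le\sqrt{\alpha_1\alpha_2}\,A^{\rho/2}\le(\alpha_1+\alpha_2)A^{\rho/2}.$$

Let $K$ be the largest number of blocks in one list at the node $S$, with $K=0$ if a child is not regular. Each block takes part in at most $K$ block pairs, so the work at $S$ is $O(K\,a(S)A^{\rho/2})$.

A list with at least $s+2$ blocks contains two loads more than $sA$ apart. By (3.1) and a union bound,

$$\Pr[K\ge s+2]\le2(d+1)^2e^{-ps}.$$

Thus $\mathbb E K=O(\lambda\log d)$. Summing over the tree by (3.2) gives the stated bound. The other steps are unchanged and fit within it. □

For very small $m$, plain pairwise merging in $\tilde O(d^\rho)$ operations is faster. For every $m$, a further improvement is tied to convolution, as the next result shows.

**PROPOSITION 4.3.** *Computing $q$ separate $(\min,+)$ convolutions of real sequences of length $A+1$ reduces, in $O(qA)$ operations, to computing $\Phi(0),\dots,\Phi(d)$ for an instance of (P1) with $2q$ regions, each consisting of $A$ unit-demand warehouses.*

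*Proof.* Let the pairs be $(\varphi_{2s-1},\varphi_{2s})$, $s=1,\dots,q$, indexed by $0,\dots,A$. Let $M>0$ bound all entries in absolute value, and put $\mu_i=5M(q+1-\lceil i/2\rceil)$.

Define $f_i(A-y)=\varphi_i(y)-2My^2$ at integers $y$, and interpolate linearly. This expression has nonpositive first and second differences in $y$. So $f_i$ is nondecreasing and concave. For the $l$-th warehouse $j$ of region $i$, set $c_{0j}=2M(2l-1)$ and $c_{ij}=\mu_i$. At integers $y$ we then have

$$h_i(y)=\varphi_i(y)-\mu_i y+\mu_iA.$$

Every increment of $h_i$ is within $2M$ of $-\mu_i$. Hence an optimal allocation uses all the capacity. Moreover, moving a unit from a later pair of regions to an earlier pair that is not full strictly lowers the cost.

At capacity $2A(s-1)+u$, with $0\le u\le2A$, an optimal allocation therefore fills the first $s-1$ pairs and gives exactly $u$ units to pair $s$. The optimal value is

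$$\min_y\{\varphi_{2s-1}(y)+\varphi_{2s}(u-y)\}-\mu_{2s}u+C_s,$$

where the constants $C_s$ are obtained by prefix sums. □

Up to the factor $\log^2m$, Algorithm 1 thus convolves $m$ sequences of length $A+1$ in the time that the textbook method needs for $m/2$ separate pairs.

### 4.2. Several head factories

Suppose that $k$ head factories may each deliver to every warehouse, each with its own linear transportation costs and its own capacity. The branch factories are as before. When the regions have similar demands, adding them one at a time by dynamic programming takes on the order of $m\,d^kA^k$ operations. The overlapping recursion replaces the factor $m$ by a power of $\log m$.

**THEOREM 4.4.** *For fixed $k$ and integral demands, the optimal values for all capacity vectors in $\{0,\dots,d\}^k$ can be computed without error in $O(d^kA^k\log^{k+1}m)$ expected operations, with $a_i+1$ evaluations of each $f_i$.*

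*Proof.* The feasible shipments form a transportation polytope with integral data, and the objective is concave. So integral shipments suffice.

The load of region $i$ is now a vector $y\in\mathbb Z_{\ge0}^k$ with $\|y\|_1\le a_i$. Its least cost $h_i(y)$ can be tabulated by dynamic programming over the warehouses of the region. This takes $O(\sum_{j\in V_i}a_i^kd_j^k)=O(a_i^{2k})$ operations, and the sum over all regions is $O(d^kA^k)$.

Run Algorithm 1 with vector loads. Lemmas 3.1 and 3.3 and recursion (3.3) are unchanged. The table at an internal node $S$ has $O(a(S)^k)=O(d^{k-1}a(S))$ entries.

Allocations with loads $u$ and $u'$ differ in at least $\|u-u'\|_1/(2A)$ regions. The proof of Lemma 3.2 therefore bounds the expected number of pairs at $S$ by

$$O(a(S)^k)\sum_{v\in\mathbb Z^k}e^{-p\|v\|_1/(2A)}=O\big(d^{k-1}a(S)\,(A\lambda)^k\big).$$

By (3.2), these bounds sum to $O(d^kA^k\lambda^{k+1})$ in expectation. The passes in Step 2.1° take $O(d^k\lambda^2)$ expected operations.

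There are $O(d^k)$ elements $(i,y)$, and $O(d^k\lambda)$ pairs $(S,u)$ in expectation. So choosing $R$ to be a sufficiently large constant multiple of $d^{2k}\lambda$ keeps the restart probability below $1/2$. Finally, prefix minima along each coordinate turn exact loads into capacities in $O(d^k)$ operations. □
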